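# One Scan per State Is Conditionally Optimal for Learning Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrivastava, Song and Xu use hashing to reduce each maximization over $A$ actions in least-squares value iteration (LSVI) to time $A^\rho$. Their exponent $\rho$ tends to $1$ as the number $K$ of episodes grows. We show, under complexity assumptions, that no method saves a fixed power of $A$, even when its cost is amortized over all states and episodes.

Let $K$ and the number $S$ of states be arbitrary fixed powers of $A$. Allow a learner any fixed polynomial time to preprocess the features, then reveal the model to it. Suppose its total remaining time is $\min\{S,K\}\cdot A^{1-\delta}$. Then each of the following holds for infinitely many $A$.

- Assuming the randomized $\forall\exists$ case of Quantified SETH, its regret is at least $(1-\epsilon)HK$ on a linear MDP whose dimension $d$ and horizon $H$ are polylogarithmic.
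- Under the same assumption, its regret is at least $K^{1-\epsilon}$ on an instance with $H=1$ and sufficiently large constant $d$.
- Assuming instead the Orthogonal Vectors Hypothesis and Learning with Errors, its regret is at least $(1-\epsilon)HK$ on one explicit distribution of MDPs with $d,H\le A^\eta$, for arbitrarily small $\eta$.

The time bound is tight. Without preprocessing, a known variant of LSVI-UCB attains $\sqrt K$ regret in time $K+\min\{S,K\}\cdot A$, up to $\mathrm{poly}(d,H)$ and logarithmic factors.

## 1 Introduction

In a linear Markov decision process (MDP), each state–action pair has a known feature vector in $\mathbb R^d$, and rewards and transitions are linear in that vector. LSVI-UCB [JYWJ20] learns such an MDP with regret $\widetilde O(\sqrt{d^3H^4K})$ over $K$ episodes of length $H$. The regret does not depend on the number $A$ of actions. The running time does, because the algorithm scans all actions at every state it meets.

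Shrivastava, Song and Xu [SSX21] replace the scan by approximate maximum inner product search (Max-IP), with one data structure per state built in advance. To preserve the regret they use approximation factor $1-1/\sqrt K$. The best query time they state is $A^\rho$ with $\rho=1-\Theta(1/\sqrt K)$, so the saving fades as learning continues.

<center><i>Can any learner with nontrivial regret spend time A<sup>1−δ</sup> per state, for a fixed δ > 0?</i></center>

Known hardness results for Max-IP do not settle this. They show that some query against some data set is slow, and a learner has an easier task in three ways. It queries all of its data sets with essentially the same vector. It can share work between states. It may also fail at many states and still have small regret.

The usual reductions hide a single good action in the instance. If that action belongs to one of $S$ equally likely states, missing it costs regret about $K/S$, ignoring factors of $H$. For $S>\sqrt K$ this is affordable. Such reductions therefore leave room for total time about $K+A\sqrt K$ when $S\ge K$, far below the $AK$ cost of scanning.

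<center><i>Can the search for good actions be amortized across states?</i></center>

We give conditional negative answers to both questions. Up to factors $A^{o(1)}$ and $\mathrm{poly}(d,H)$, the total time needed for learning is $K+\min\{S,K\}\cdot A$. With that much time, regret of order $\sqrt K$ is achievable. With polynomially less, a learner cannot guarantee any constant fraction of the optimal reward.

We prove this in two ways, from different assumptions. The first proof reaches polylogarithmic dimension, and constant dimension for regret $K^{1-\epsilon}$. The second gives a single random MDP that defeats every fast learner.

## 2 Related Work

**Sublinear-time learning.** Max-IP data structures are applied to linear bandits in [YRS+22] and to linear MDPs in [SSX21]. Rare policy switching [GXDY21, WZG21] gives another way to save time, and yields a total cost nearly linear in $AK$; see also [HZZG23]. We know of no earlier lower bound matching this product when the features can be preprocessed.

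**Hardness of Max-IP.** Tight time–space trade-offs are known for hashing-based search [ALRW17]. Fine-grained hypotheses rule out truly sublinear worst-case query time for general data structures [ARW17, Rub18, GGKS26]. Hardness of exact Max-IP was pushed to low dimension in [Wil18, Che20], and to every constructible superconstant dimension by Saha, Xu and Ye [SXY26]. We use their embedding. These results concern detecting one good pair. We need it to be hard to find good actions in even a small fraction of many data sets that share a query.

**Non-amortizable problems.** Ball, Rosen, Sabin and Vasudevan [BRSV18] obtain non-amortizable problems from worst-case Orthogonal Vectors. Their problems ask for values of low-degree polynomials, and their proofs use that algebraic structure. Bitansky et al. [BGJ+16] use cryptographic encodings to turn worst-case time lower bounds into average-case ones. Our second proof follows this general approach.

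## 3 Background

Logarithms are base two. The constants $\sigma,\kappa,C>0$ and $\delta,\epsilon,\eta\in(0,1)$ are rational, and asymptotics are in $A$. Throughout,
$$S=\lceil A^\sigma\rceil,\qquad K=\lceil A^\kappa\rceil,\qquad M=\min\{S,K\}.$$

### 3.1 Reinforcement Learning

Our MDPs have $S$ ordinary states, one absorbing state $\bot$, and $A$ actions. Each episode has $H$ steps and starts from a fixed initial distribution.

**Definition 3.1** (Linear MDP [JYWJ20]). An MDP with rewards in $[0,1]$ is linear with features $\phi(s,a)\in\mathbb R^d$ if
$$r_h(s,a)=\langle\phi(s,a),\theta_h\rangle,\qquad \mathbb P_h[s'\mid s,a]=\langle\phi(s,a),\mu_h(s')\rangle,$$
where $\|\phi(s,a)\|_2\le1$ and $\|\theta_h\|_2,\ \|\sum_{s'}\mu_h(s')\|_2\le\sqrt d$.

The expected regret is the expected total reward of an optimal policy over $K$ episodes minus that of the learner. An MDP is *perfect* if some policy earns reward $H$ in every episode. The case $H=1$ is a linear contextual bandit.

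**Definition 3.2** (Fast learner). A *$(C,\delta)$-fast learner* is a randomized algorithm with two phases.

- It first receives $K$, $H$ and the table $\phi$, and preprocesses them in time at most $A^C$.
- It then plays $K$ episodes in **total** time at most $T=\lfloor MA^{1-\delta}\rfloor$. In this phase it may read any entry of $\theta_h$, $\mu_h$ or the initial distribution, and may call a simulator. Each such access, and each action, costs one unit of time.

Access to the model only strengthens the lower bounds. We use a word RAM with $O(\log A)$-bit words that can draw uniform integers from a given range. Using fair bits instead costs polylogarithmic factors and negligible error. All numbers in our instances are ratios of $O(\log A)$-bit integers.

### 3.2 Hardness Assumptions

**Hypothesis 3.3** ($\forall\exists$-SETH). For every rational $\gamma\in(0,1)$ and every $\epsilon_0>0$ there is a $k$ with the following property. No bounded-error randomized algorithm decides sentences $\forall x\,\exists w\,F(x,w)$ in time $O(2^{(1-\epsilon_0)n})$, where $F$ is a $k$-CNF on $n$ variables, $\lceil\gamma n\rceil$ of them existential.

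This is the two-block case of Quantified SETH [BC19, Section 5], stated for randomized algorithms. It is not known to follow from the Strong Exponential Time Hypothesis (SETH). Our second proof uses two more common assumptions instead.

**Hypothesis 3.4** (Orthogonal Vectors, OVH). For every $\epsilon_0>0$ there is a $c_0$ with the following property. No bounded-error randomized algorithm, given two sets of $n$ Boolean vectors of dimension $\lceil c_0\log n\rceil$, decides in time $O(n^{2-\epsilon_0})$ whether a vector of the first is orthogonal to a vector of the second.

Randomized SETH implies OVH [Wil05].

**Hypothesis 3.5** (Learning with Errors, LWE [Reg09]). For a prime $p$, let $q=p^4$. There is a $\mathrm{poly}(p)$-time samplable distribution $\chi$ on the integers in $[-p,p]$ with the following property. Take uniform $w,u_i\in\mathbb Z_q^p$ and $e_i\sim\chi$, all independent. Then circuits of size $\mathrm{poly}(p)$ distinguish $\mathrm{poly}(p)$ samples $(u_i,\langle u_i,w\rangle+e_i)$ from uniform with advantage only $p^{-\omega(1)}$.

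The standard choice of $\chi$ is a discrete Gaussian of width $3\sqrt p$ with its exponentially small tail removed.

## 4 Our Results

Table 1 compares the upper and lower bounds.

| | Assumption | Preprocessing | Total online time | Regret |
|---|---|---|---|---|
| LSVI-UCB [JYWJ20] | none | none | $K^2A$ | $\sqrt K$ |
| Sublinear LSVI-UCB, as stated in [SSX21] | none | $SA^{1+\rho}$ | $K^2A^{\rho}$ | $\sqrt K$ |
| [WZG21] with caching (Proposition 4.3) | none | none | $K+MA$ | $\sqrt K$ |
| Theorem 4.1(a): polylogarithmic $d,H$ | $\forall\exists$-SETH | $A^C$ | $MA^{1-\delta}$ | $\ge(1-\epsilon)HK$ |
| Theorem 4.1(b): constant $d$, $H=1$ | $\forall\exists$-SETH | $A^C$ | $MA^{1-\delta}$ | $\ge K^{1-\epsilon}$ |
| Theorem 4.2: $d,H\le A^\eta$ | OVH, LWE | $A^C$ | $MA^{1-\delta}$ | $\ge(1-\epsilon)HK$ |

*Table 1. Here $M=\min\{S,K\}$ and $\rho=1-\Theta(1/\sqrt K)$. The first three rows omit $\mathrm{poly}(d,H)$ and logarithmic factors. The last three hold for infinitely many $A$.*

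### 4.1 Worst-Case Lower Bounds

**Theorem 4.1** (Main result). Assume $\forall\exists$-SETH. For all $\sigma,\kappa,C,\delta,\epsilon$ there are constants $b$ and $d_0$ such that the following hold for every $(C,\delta)$-fast learner.

(a) For infinitely many $A$, there is a perfect linear MDP with $d,H\le\log^bA$ on which the learner's expected total reward is at most $\epsilon HK$.

(b) For infinitely many $A$, there is a linear MDP with $d=d_0$ and $H=1$ on which its expected regret is at least $K^{1-\epsilon}$.

The constant $d_0$ cannot be chosen independently of $\delta$, since exact Max-IP has truly sublinear query time in each fixed dimension [Mat93].

### 4.2 An Explicit Hard Distribution

**Theorem 4.2** (Main result). Assume OVH and LWE. Fix $\sigma,\kappa,\delta$ and $\eta\le\delta/6$. There is a $\mathrm{poly}(A)$-time samplable distribution on linear MDPs with $d,H\le A^\eta$ such that:

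- the MDP is perfect with probability $1-o(1)$;
- for all $C,\epsilon$ and every $(C,\delta)$-fast learner, there are infinitely many $A$ for which the expected total reward, averaged also over the MDP, is at most $\epsilon HK$.

### 4.3 Tightness and Planning

The matching upper bound is a cost analysis of a known algorithm.

**Proposition 4.3.** Expected regret $\widetilde O(\sqrt{d^3H^4K})$ is achievable with $\widetilde O(d^3H^2(K+MA))$ arithmetic operations, without preprocessing or access to the model.

The term $K$ is necessary because the learner must act. Our theorems show that the term $MA$ is necessary too, up to subpolynomial factors.

Sublinear LSVI in [SSX21] still scans every action of every state when it writes down its policy. That step also admits no polynomial improvement.

**Corollary 4.4.** Assume $\forall\exists$-SETH, or both OVH and LWE. Consider a planner that preprocesses $\phi$ in time $A^C$, receives access to the model, and writes a policy table in time $SA^{1-\delta}$. For infinitely many $A$, there is a perfect linear MDP with $d,H\le A^{\delta/12}$ on which the policy has expected value at most $\epsilon H$.

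## 5 Our Techniques

There are three obstacles.

- Orthogonality is an exact condition, while a learner only needs approximately optimal actions.
- A learner may fail at most states, and we do not control which ones.
- An Orthogonal Vectors instance may have just one solution, while large regret requires hard-to-find actions in many states.

### 5.1 Amplify Small Gaps with the Horizon

Following [Wil18, Che20], we linearize a squared inner product by tensoring. We use it as the probability of falling into $\bot$. An orthogonal action is safe forever. Every other action carries a small risk, and a long episode turns that risk into almost certain loss.

### 5.2 Move the Distribution to the Unsolved States

We split the universal variables of a true sentence into a query and a state, and let actions be witnesses. Every state then has a safe action. A weak learner finds one at some noticeable fraction of the states. We remove those states from the initial and transition distributions and run it again, as in boosting [Sch90]. The features do not change, so all preprocessing can be done beforehand.

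### 5.3 Hide One Solution among Encrypted Decoys

Under OVH we plant zero vectors, which are orthogonal to every query, throughout the states. We then encrypt all vectors so that the holder of one query's key cannot tell a decoy from a real solution. A learner that finds many decoys must find the real solution with proportional probability.

Decoys of this kind resemble the "ringers" of [GM01]. The encryption combines inner-product encryption from LWE [ABDP15] with the two-keys-per-bit method of [SS10]. Lattice decryption was earlier expressed through quadratic tests in [KS09].

## 6 Future Work

Three questions remain open. We do not know whether SETH alone gives the bound $MA^{1-o(1)}$. Our bounds do not address subpolynomial savings, such as the factor $A^{\Theta(1/\sqrt K)}$ for growing $K$. They also concern acting or producing a policy, and do not determine the cost of only estimating the optimal value.

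**Roadmap.** Section 7 collects tools and Section 8 builds the MDP. Sections 9 and 10 prove Theorems 4.1 and 4.2. Section 11 proves Proposition 4.3 and Corollary 4.4. All estimates below are for sufficiently large $A$.

## 7 Preliminaries

### 7.1 Standard Tools

**Fact 7.1** (Chernoff bound). If $Z$ is a sum of independent indicators and $\Lambda\ge6\,\mathbb E[Z]$, then $\Pr[Z\ge\Lambda]\le2^{-\Lambda}$.

**Lemma 7.2** (Sparsification [IPZ01]). For all $k$ and $\epsilon_1>0$ there is a $c_1$ with the following property. In time $2^{\epsilon_1n}\mathrm{poly}(n)$, any $k$-CNF on $n$ variables can be written as an equivalent disjunction of at most $2^{\epsilon_1n}$ CNFs on the same variables, each with at most $c_1n$ clauses.

### 7.2 Orthogonality in Constant Dimension

This subsection is needed only for Theorem 4.1(b).

An *$(L,b,B)$-code of width $w_0$* consists of maps $\alpha,\beta:\{0,1\}^b\to\{0,\dots,B\}^{w_0}$ and a set $V\subseteq\{0,\dots,B\}$ with the following property. For all $x,y\in(\{0,1\}^b)^L$, the number $W=\sum_{i=1}^L\langle\alpha(x_i),\beta(y_i)\rangle$ is at most $B$, and $W\in V$ if and only if $\langle x,y\rangle=0$.

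**Lemma 7.3** ([SXY26, Lemma 3.1]). There are absolute constants $c_2,L_0,w_0$ such that an $(L,b,\lceil L^{c_2b\sqrt L}\rceil)$-code of width $w_0$ exists for all $b\ge1$ and $L\ge L_0$.

Saha, Xu and Ye also make their reduction algorithmic. We derive the exact form we need using Chen's Chinese-remainder recursion [Che20].

**Lemma 7.4.** For all $c_0,\eta>0$ there is a constant $g\ge2$ with the following property. Let $D=\lceil c_0\log A\rceil$. In time $O(A)$ one can construct a set $V$ with $|V|\le A^\eta$ and maps $z(x),c(y,v)\in\mathbb Z^g$, for $x,y\in\{0,1\}^D$ and $v\in V$, such that
$$\langle x,y\rangle=0\iff\exists v\in V:\ \langle c(y,v),z(x)\rangle=0.$$
The maps can be evaluated in polylogarithmic time, and their values have norm at most $\lfloor A^\eta\rfloor$.

*Proof.* A code remains a code when $B$ increases, so we may take $c_2$ to be a positive integer. Fix a large perfect square $L$ and put $Q=L^{c_2\sqrt L}$.

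**Lifting.** Suppose we have an $(L,b,B)$-code with $B$ sufficiently large, and let $t\le B$. Choose distinct primes $p_1,\dots,p_t\in(B,B^2]$. Split each $tb$-bit block into $t$ pieces. Define $\alpha'$ coordinatewise as the least nonnegative integer that agrees modulo $p_j$ with $\alpha$ of the $j$th piece, for every $j$. Define $\beta'$ likewise.

The new sum satisfies $W'\le Lw_0B^{4t}\le B^{5t}$. Its residue modulo $p_j$ equals the old sum on the $j$th pieces, because that sum is at most $B<p_j$. Let $V'$ consist of the integers in $[0,B^{5t}]$ whose $t$ residues all lie in $V$. This gives an $(L,tb,B^{5t})$-code.

**Construction.** Put
$$b_*=\lceil D/L\rceil,\quad b_0=\lceil\log\log b_*\rceil,\quad b_1=b_0\lceil(\log b_*)/b_0\rceil,\quad b_2=b_1\lceil b_*/b_1\rceil.$$
Lemma 7.3 provides an $(L,b_0,Q^{b_0})$-code. Exhaustive search over $\alpha,\beta$ finds one in time $2^{O(b_02^{b_0})}=A^{o(1)}$, with $V$ taken to be the set of sums on orthogonal pairs.

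Since $b_1/b_0\le2^{b_0}$ and $b_2/b_1\le2^{b_1}$, we can lift twice. The result is an $(L,b_2,B)$-code with $B=Q^{25b_2}$, and all primes used are polylogarithmic in $A$. As $b_2\le2D/L$,
$$\log B\le\frac{50c_2D\log L}{\sqrt L}\le\frac\eta2\log A$$
when the constant $L$ is large enough.

Pad $x$ and $y$ with zeros to length $Lb_2$, and set
$$z(x)=(\alpha(x_1),\dots,\alpha(x_L),-1),\qquad c(y,v)=(\beta(y_1),\dots,\beta(y_L),v).$$
These have dimension $g=Lw_0+1$ and norm at most $gB\le\lfloor A^\eta\rfloor$. We list $V$ by testing each integer up to $B$. ∎

## 8 From Orthogonality to Linear MDPs

Section 8.1 defines the MDP used in both proofs. Section 8.2 shows that earning reward in it requires finding orthogonal actions at many different states.

### 8.1 Construction

Let $g\ge2$ and $J$ be integers. Let $z\in\mathbb Z^g$ and $c(s,a)\in\mathbb Z^g$, for $s\in[S]$ and $a\in[A]$, all have norm at most $J$. Let $U\subseteq[S]$ be nonempty. We always have $g^2+2,\ H,\ J\le A^\eta$.

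Call $a$ *safe at $s$* if $\langle c(s,a),z\rangle=0$. Call $s$ *solvable* if it has a safe action.

**Definition 8.1.** Put $\omega=z\otimes z/J^2$. The MDP $\mathcal M(c,z,U,H)$ has dimension $d=g^2+2$, starts uniformly in $U$, and has features
$$\phi(s,a)=\Big(\tfrac12,\ \frac{c(s,a)\otimes c(s,a)}{2J^2},\ 0\Big),\qquad\phi(\bot,a)=(0,\mathbf 0,1).$$
At every step its parameters are
$$\theta=(2,-\omega,0),\qquad\mu(\bot)=(0,\omega,1),\qquad\mu(s')=\frac{\mathbf 1[s'\in U]}{|U|}\,\theta.$$

**Lemma 8.2.** This is a linear MDP whose features do not depend on $z$ or $U$. It is perfect if every state of $U$ is solvable.

*Proof.* Let $\xi(s,a)=\langle c(s,a),z\rangle^2/(2J^4)$. This is $0$ for a safe action. Otherwise it lies in $[1/(2J^4),1/2]$, by integrality and Cauchy–Schwarz.

At an ordinary state the reward is $1-\xi$. The next state is $\bot$ with probability $\xi$, and is otherwise uniform in $U$. The state $\bot$ is absorbing and has reward $0$. Thus safe actions earn $1$ at every step.

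Finally, $\|\phi\|_2\le1$, and both $\theta$ and $\sum_{s'}\mu(s')=(2,\mathbf 0,1)$ have norm at most $\sqrt5\le\sqrt d$. ∎

To obtain the reward range $[0.55,1]$ used in [SSX21], replace the reward vector by $0.45\,\theta+0.55\,(2,\mathbf 0,1)$ and keep $\mu$. This multiplies all regrets by $0.45$.

**Lemma 8.3.** Suppose $c$ is stored and a fast learner has preprocessed the features. Given $z$ and a sorted array for $U$, we can simulate its online phase, list the actions played, and restore its memory in time $O(TA^\eta)$.

*Proof.* An action or a model access needs at most one inner product in dimension $g$, one search in $U$, and $O(1)$ random integers. We record all memory writes and undo them afterwards. ∎

### 8.2 Regret Analysis

Fix a learner on $\mathcal M(c,z,U,H)$. Let $X$ be the expected number of episodes in which it plays a safe action. Let $G$ be the expected number of distinct states at which it does so.

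**Lemma 8.4.**

(i) The expected total reward is at most $2J^4K+HX$.

(ii) If $H=1$ and a fraction $f$ of $U$ is solvable, the expected regret is at least $(fK-X)/(2J^4)$.

(iii) $X\le 1+7A^\eta KG/\min\{|U|,K\}$.

*Proof.* (i) In one episode, let $\tau$ count the steps at ordinary states before the first safe action, or all such steps if there is no safe action. Conditioned on the past, each of these steps leads to $\bot$ with probability at least $1/(2J^4)$. Hence $\mathbb E[\tau]\le2J^4$. An episode earns at most $\tau$ if it has no safe action, and at most $H$ otherwise.

(ii) In expectation, $fK-X$ episodes have a solvable state and an unsafe action. Each costs regret at least $1/(2J^4)$, and no episode has negative regret.

(iii) Draw $KH$ independent uniform elements of $U$ in advance, one for each step. We can generate the interaction so that the state at each step is either the drawn element or $\bot$.

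Put $\Lambda=6KH/|U|+\log^2A$. By Fact 7.1, the probability that some element is drawn more than $\Lambda$ times is at most $S2^{-\log^2A}\le1/K$. Outside that event, each state accounts for at most $\Lambda$ episodes with a safe action. Therefore
$$X\le1+\Lambda G\le1+\frac{K(6H+\log^2A)}{\min\{|U|,K\}}\,G.$$
The claim follows from $H\le A^\eta$. ∎

## 9 Lower Bounds from $\forall\exists$-SETH

This section proves Theorem 4.1. We fix the parameters, encode a sentence as MDPs, and turn a learner into a decision algorithm.

### 9.1 Parameters

Increasing $C$ only enlarges the class of learners, so assume $C\ge\sigma+2$. Set
$$\gamma=\frac1{8C},\qquad\eta=\min\Big\{\frac\delta{20},\frac{\kappa\epsilon}6\Big\}.$$
Let $k$ be given by Hypothesis 3.3 for this $\gamma$ and $\epsilon_0=\gamma\delta/2$. Given a sentence with a $k$-CNF $F$ on $n$ variables, put
$$n_3=\lceil\gamma n\rceil,\quad A=\lceil2^{n_3/(1-\eta)}\rceil,\quad n_2=\lfloor\log M\rfloor,\quad n_1=n-n_2-n_3.$$
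Then $n_1\ge0$, and
$$2^{\gamma n}\le A,\qquad A^{C+1}=O(2^{n/2}),\qquad 2^{n_3}\le A^{1-\eta},\qquad 2^{n_1}MA^{1-\eta}\le4\cdot2^n.\tag{1}$$
Write the sentence as $\forall u\,\forall s\,\exists w\,F(u,s,w)$, where the three blocks have lengths $n_1,n_2,n_3$. Identify the assignments $s$ with a set $U_0\subseteq[S]$. Note that $|U_0|\le K$.

### 9.2 Encoding

We use Williams's encoding of a CNF [Wil05], which has one coordinate per clause. The vector $x(u)$ marks the clauses not satisfied by any literal of $u$. The vector $y(s,w)$ marks those not satisfied by any literal of $(s,w)$. The CNF holds exactly when these vectors are orthogonal.

**For part (a).** Remove repeated clauses and pad the vectors with zeros to dimension $g=(2n+1)^k$. Set $I=1$, $J=g$ and $H=J^5$. The actions are the assignments $w$, and
$$c_1(s,w)=y(s,w),\qquad z_1(u)=x(u).$$
Since $n\le(\log A)/\gamma$, we have $d,H\le\log^bA$ for $b=5k+1$.

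**For part (b).** Apply Lemma 7.2 with $\epsilon_1=\gamma\eta$. This gives $F=F_1\vee\dots\vee F_I$, where $I\le A^\eta$ and each $F_i$ has at most $(c_1/\gamma)\log A$ clauses. Let $x_i,y_i$ encode $F_i$, padded with zeros, and apply Lemma 7.4 with $c_0=c_1/\gamma$. Set $J=\lfloor A^\eta\rfloor$ and $H=1$. The actions are the pairs $(w,v)$ with $v\in V$, and
$$c_i(s,(w,v))=c(y_i(s,w),v),\qquad z_i(u)=z(x_i(u)).$$
The dimension is a constant $d_0=g^2+2$.

In both cases there are at most $A$ actions, by (1). We duplicate actions and states to reach exactly $A$ and $S$. The tables $c_i$ do not depend on $u$. For $s\in U_0$,
$$\exists w\,F(u,s,w)\iff s\text{ is solvable for }(c_i,z_i(u))\text{ for some }i\in[I].\tag{2}$$

### 9.3 Algorithm

Suppose a fast learner violates part (a) or part (b), and use the corresponding encoding. Let $R=\lceil A^{5\eta}\rceil$.

> **Algorithm 1.**
> 1. For each $t\in[R]$ and $i\in[I]$, run an independent preprocessing of the features defined by $c_i$.
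> 2. For each $u\in\{0,1\}^{n_1}$:
>    - Set $U=U_0$.
>    - For $t=1,\dots,R$, while $U\neq\emptyset$: for each $i$, run copy $(t,i)$ on $\mathcal M(c_i,z_i(u),U,H)$ and restore its memory. Then remove from $U$ every state at which a safe action was played.
>    - If $U\ne\emptyset$, reject.
> 3. Accept.

**Lemma 9.1.** Algorithm 1 rejects every false sentence. It accepts a true sentence with probability $1-o(1)$.

*Proof.* By (2), a state is removed only if it has a witness. This proves the first claim.

Suppose the sentence is true. Fix $u$ and a round $t$, and condition on the current nonempty set $U$. The copies used in round $t$ are independent of $U$, so the learner's guarantee applies to them. We claim that one of the runs has $X\ge KA^{-2\eta}$.

In case (a) the MDP is perfect, so the expected reward exceeds $\epsilon HK$. Lemma 8.4(i) and $H=J^5$ give $X\ge(\epsilon-2/J)K\ge KA^{-2\eta}$.

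In case (b), by (2), some $i$ makes at least a fraction $1/I\ge A^{-\eta}$ of $U$ solvable. For this $i$,
$$X\ge KA^{-\eta}-2A^{4\eta}K^{1-\epsilon}\ge K(A^{-\eta}-2A^{-2\eta})\ge KA^{-2\eta},$$
where the first step is Lemma 8.4(ii) and the second uses $K^\epsilon\ge A^{6\eta}$.

We have $|U|\le K$ and $KA^{-2\eta}\ge2$. Lemma 8.4(iii) therefore gives
$$G\ge|U|A^{-3\eta}/14\ge|U|A^{-4\eta}.$$
So each round multiplies $\mathbb E|U|$ by at most $1-A^{-4\eta}$. After $R$ rounds, $\Pr[U\ne\emptyset]\le M\exp(-A^\eta)$. A union bound over the $2^{n_1}=A^{O(1)}$ values of $u$ finishes the proof. ∎

### 9.4 Running Time Analysis

*Proof of Theorem 4.1.* The encoding and Step 1 take time $O(RIA^C)=O(A^{C+1})=O(2^{n/2})$. By Lemma 8.3, Step 2 takes time
$$O(2^{n_1}RI\,TA^\eta)=O(2^{n_1}MA^{1-\delta+7\eta})=O(2^nA^{8\eta-\delta})=O(2^{(1-\gamma\delta/2)n}).$$
The first step substitutes the bounds on $R,I,T$, the second uses (1), and the third uses $\eta\le\delta/20$ and $A\ge2^{\gamma n}$. Maintaining $U$ fits within this bound because $|U|\le M\le T$. Together with Lemma 9.1, this contradicts the choice of $k$. ∎

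## 10 A Hard Distribution from OVH and LWE

Section 10.1 defines the distribution. Section 10.2 shows that encrypted Orthogonal Vectors instances look like it. Sections 10.3 and 10.4 deduce Theorem 4.2.

### 10.1 The Distribution

Let $p$ be the least prime with $p\ge A^{\eta/50}$. Put
$$q=p^4,\qquad D=p-1,\qquad\ell=p+2D,\qquad J=4p^9,\qquad H=J^5.$$
Let $V$ be the set of integers in $[0,3p^9)$ within distance $p^2$ of a multiple of $q$. Put
$$m=\lfloor A/|V|\rfloor,\qquad N=Sm,\qquad\lambda=\lceil\log^2A\rceil/m.$$
Since $p=O(A^{\eta/50})$, we have $H\le A^\eta$ and $\lambda\le A^{\eta-1}$. Call a vector in $\mathbb Z_q^\ell$ *primitive* if some coordinate is not divisible by $p$.

**Definition 10.1.** For $P\subseteq[N]$, the distribution $\mathcal D(P)$ on $(z,c_1,\dots,c_N)$ is defined as follows. Choose a uniform primitive $z\in\mathbb Z_q^\ell$. Then, independently for each $i$:

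- let $e_i$ be a sum of $D$ independent samples from $\chi$;
- let $b_i=0$ if $i\in P$, and otherwise let $b_i$ be uniform in $\{1,\dots,p-1\}$;
- choose $c_i\in\mathbb Z_q^\ell$ uniformly subject to $\langle c_i,z\rangle\equiv p^3b_i+e_i\pmod q$.

The distribution $\mathcal D$ first puts each index in $P$ independently with probability $\lambda$, and then samples $\mathcal D(P)$.

**The MDP.** Represent residues by integers in $[0,q)$, and assign $m$ of the $N$ indices to each state. The actions at a state are the pairs $(i,v)$, where $i$ is one of its indices and $v\in V$. Duplicate actions to reach $A$. In Definition 8.1, use the action vectors $(c_i,v)$, the query vector $(z,-1)$, and $U=[S]$. All norms are at most $J$, and $d=(\ell+1)^2+2\le A^\eta$.

The action $(i,v)$ is safe exactly when $v$ equals the integer $\langle c_i,z\rangle$, which lies in $[0,3p^9)$. Since $|e_i|\le p^2$ and $p^3>2p^2$, this integer belongs to $V$ exactly when $i\in P$. So an index has a safe action if and only if it is in $P$. The MDP is therefore perfect except with probability at most $S(1-\lambda)^m=o(1)$.

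### 10.2 Encrypting an Orthogonal Vectors Instance

Choose independent uniform secrets $w_{j,b}\in\mathbb Z_q^p$, for $j\in[D]$ and $b\in\{0,1\}$. To encrypt $y\in\{0,1\}^D$, draw the following afresh and independently:

- uniform $u\in\mathbb Z_q^p$ and $r\in\{1,\dots,p-1\}$;
- errors $e_{j,b}\sim\chi$;
- masks $\rho_1,\dots,\rho_D\in\mathbb Z_q$, uniform subject to $\sum_j\rho_j=0$.

For $x\in\{0,1\}^D$, define two vectors in $\mathbb Z_q^\ell$:
$$\mathrm{Enc}(y)=\Big(u,\ \big(\langle u,w_{j,b}\rangle+e_{j,b}+\rho_j+p^3rby_j\big)_{j,b}\Big),$$
$$\mathrm{Key}(x)=\Big(-\sum_jw_{j,x_j},\ \big(\mathbf 1[b=x_j]\big)_{j,b}\Big).$$
The secrets and masks cancel in their inner product:
$$\langle\mathrm{Enc}(y),\mathrm{Key}(x)\rangle\equiv p^3r\langle x,y\rangle+\sum_je_{j,x_j}\pmod q.\tag{3}$$

**Lemma 10.2.** Assume LWE. Fix $x,y_1,\dots,y_N\in\{0,1\}^D$ and let $P=\{i:\langle x,y_i\rangle=0\}$. Let $\Gamma$ be a uniform invertible $\ell\times\ell$ matrix over $\mathbb Z_q$. Circuits of size $\mathrm{poly}(A)$ distinguish
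$$\big(\Gamma\,\mathrm{Key}(x),\ \Gamma^{-\top}\mathrm{Enc}(y_1),\dots,\Gamma^{-\top}\mathrm{Enc}(y_N)\big)$$
from $\mathcal D(P)$ with advantage $A^{-\omega(1)}$, uniformly over $x,y_1,\dots,y_N$.

*Proof.* Call coordinate $(j,x_j)$ *selected* and coordinate $(j,1-x_j)$ *unselected*.

For fixed $j$, the secret $w_{j,1-x_j}$ and its errors occur only in the $N$ values $\langle u,w_{j,1-x_j}\rangle+e_{j,1-x_j}$, one per ciphertext. Together with the vectors $u$, these are LWE samples, and the rest of the experiment can be generated from them. We replace these values by uniform ones, one $j$ at a time. Since $A$ and $N$ are polynomial in $p$, the total change in acceptance probability is $A^{-\omega(1)}$. The bound is uniform because the vectors $x,y_i$ can be hardwired into the distinguishing circuit.

Now consider one modified ciphertext. Condition on the selected secrets, on its selected errors and on its $r$. The vector $u$ and the unselected coordinates are uniform and independent of the masks. The masks make the selected coordinates uniform subject to their sum. Hence the ciphertext is uniform subject to (3), and different ciphertexts are conditionally independent.

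We have $0\le\langle x,y_i\rangle<p$. So $r\langle x,y_i\rangle\bmod p$ is zero for $i\in P$ and is a uniform nonzero residue otherwise. Because $q=p^4$, the right side of (3) has exactly the law of $p^3b_i+e_i$.

Finally, $\mathrm{Key}(x)$ has a coordinate equal to $1$, so it is primitive. Invertible matrices act transitively on primitive vectors, so $z=\Gamma\,\mathrm{Key}(x)$ is uniform among them. For fixed $\Gamma$ and key, $\Gamma^{-\top}$ maps each level set of $\langle\cdot,\mathrm{Key}(x)\rangle$ bijectively onto the same level set of $\langle\cdot,z\rangle$. The modified experiment is therefore exactly $\mathcal D(P)$. ∎

### 10.3 Planted Indices Cannot Be Found in Bulk

A *finder* preprocesses $c_1,\dots,c_N$ in time $\mathrm{poly}(A)$. It then receives $z$ and, in time $t$, outputs a set $\mathcal L$ of at most $t$ indices. Here $t=t(A)\ge1$ is polynomially bounded and computable in time $\mathrm{poly}(A)$.

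Listing $t$ arbitrary indices finds $\lambda t$ elements of $P$ in expectation. No finder does much better.

**Lemma 10.3.** Assume OVH and LWE. Under $\mathcal D$, every finder has $\mathbb E|\mathcal L\cap P|<\lambda tA^\eta$ for infinitely many $A$.

*Proof.* Suppose $\mathbb E|\mathcal L\cap P|\ge\lambda tA^\eta$ for all large $A$. Since $\mathbb E|P|=\lambda N$, this implies $t\le NA^{-\eta}$.

We build a data structure for a list of $N$ vectors in $\{0,1\}^D$. Given a nonzero $x\in\{0,1\}^D$, it detects whether the list has a vector orthogonal to $x$.

**One trial.** Before seeing $x$, do the following.

1. Choose $j$ uniformly in $\{1,\dots,\lceil\log N\rceil+1\}$. Keep each vector independently with probability $2^{-j}$, and replace the others by the all-ones vector.
2. Apply a uniform cyclic shift, and store the resulting list.
3. In a copy of that list, replace each entry by the zero vector independently with probability $\lambda$.
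4. Encrypt the copy as in Lemma 10.2, and let the finder preprocess the ciphertexts.

Given $x$, run the finder on $z=\Gamma\,\mathrm{Key}(x)$. For each $i\in\mathcal L$, test the vector stored at position $i$ in Step 2 against $x$. Then restore the finder's memory. A query takes time $O(tp^2)$ and never reports a false solution.

**Success probability.** Suppose $\nu\ge1$ of the original vectors are orthogonal to $x$. If $2^{j-2}<\nu\le2^{j-1}$, exactly one of them survives Step 1 with probability
$$\nu2^{-j}(1-2^{-j})^{\nu-1}\ge1/8.$$
Condition on such an outcome. The survivor's position $i_*$ after Step 2 is uniform. Given $i_*=i$, the set of orthogonal positions after Step 3 has the law of $P$ under $\mathcal D$, conditioned on $i\in P$. Therefore
$$\Pr[i_*\in\mathcal L]\ge\frac1N\sum_{i=1}^N\Pr_{\mathcal D}[i\in\mathcal L\mid i\in P]-\frac1N=\frac{\mathbb E|\mathcal L\cap P|}{\lambda N}-\frac1N\ge\frac{tA^\eta-1}N.$$
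The first step applies Lemma 10.2 to each outcome of Steps 1–3, and the second uses $\Pr[i\in P]=\lambda$. Removing the conditioning loses a factor $O(\log N)$. So a trial succeeds with probability at least $tA^{3\eta/4}/N$.

**Repetition.** Prepare $\lceil NA^{-\eta/2}/t\rceil\le2NA^{-\eta/2}/t$ independent trials. They all fail with probability at most $\exp(-A^{\eta/4})$. Their total query time is $O(NA^{-\eta/2}p^2)=O(NA^{-\eta/4})$. Both $N$ and the total preprocessing time are at most $A^{C'}$, for some integer constant $C'\ge1$.

**Solving Orthogonal Vectors.** We absorb the preprocessing by the usual splitting argument, as in [ARW17]. Take an instance with $n$ vectors per side in dimension $\lceil c_0\log n\rceil$, and set $A=\lceil n^{1/(2C')}\rceil$. Append a coordinate that is $1$ on the first side and $0$ on the second. Then pad with zeros to dimension $D$, which is possible for large $n$.

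Split the second side into $O(n/N)$ lists of length $N$, filling the last with all-ones vectors. Build the data structure for each list, and query it with every vector of the first side. This decides the instance with error $o(1)$ in time
$$O(n^{3/2}+n^2A^{-\eta/4})=O(n^{2-\eta/(8C')}).$$
The exponent does not depend on $c_0$, which contradicts OVH. ∎

### 10.4 Regret Analysis

*Proof of Theorem 4.2.* The MDP of Section 10.1 is samplable in polynomial time, and we showed there that it is perfect with probability $1-o(1)$.

A $(C,\delta)$-fast learner yields a finder. The finder builds and preprocesses the features, which depend only on $c_1,\dots,c_N$. Given $z$, it simulates the $K$ episodes and outputs the indices of all actions played at ordinary states. By Lemma 8.3 it runs within time $t=\lceil TA^{2\eta}\rceil$.

Safe actions at different states give different elements of $\mathcal L\cap P$. Average $G$ and $X$ over the MDP. By Lemma 10.3, for infinitely many $A$,
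$$G\le\lambda tA^\eta\le2MA^{4\eta-\delta}.$$
Lemma 8.4(iii) and $\delta\ge6\eta$ then give $X\le1+14KA^{-\eta}$. By Lemma 8.4(i), the expected total reward is at most
$$HK\Big(\frac2J+\frac1K+14A^{-\eta}\Big)=o(HK).\qquad∎$$

## 11 Tightness and Planning

*Proof of Proposition 4.3.* Run LSVI-UCB-RareSwitch [WZG21] with a budget of $B=\lceil dH\log(1+K)\rceil$ policy switches. Wang, Zhou and Gu prove that it switches at most $B$ times. They also prove that it has regret $\widetilde O(\sqrt{d^3H^4K})$ with probability at least $1-1/(KH)$, which gives the same bound in expectation.

Between switches, its functions $Q_h$ are fixed. Each is a clipped sum of a linear term and a matrix-norm bonus, and costs $O(d^2)$ to evaluate. For each version of $Q_h$, compute the maximum and a maximizer at a state when they are first needed, and cache them. At most $M+1$ distinct states occur at step $h$. All maximizations together therefore cost $O(BHMAd^2)$.

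Maintaining the inverse covariance matrices and their determinants by rank-one updates costs $O(KHd^2)$. Given the cached maxima, the regressions cost $\widetilde O(BH(Kd+d^2))$. The sum is $\widetilde O(d^3H^2(K+MA))$. ∎

*Proof of Corollary 4.4.* Suppose a planner violates the statement, and set $\kappa=\sigma$. Run the planner within its time limit and follow its table for $K=S$ episodes, acting arbitrarily if it produces no table. The online time is $SA^{1-\delta}+O(SH)\le MA^{1-\delta/2}$. This is a $(C,\delta/2)$-fast learner that earns more than $\epsilon HK$ in expectation on every perfect instance in the stated class. It contradicts Theorem 4.1(a). It also contradicts Theorem 4.2, applied with $\delta/2$, $\epsilon/2$ and $\eta=\delta/12$. ∎
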